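# A Short Proof of Posterior Contraction Rates for Multiclass Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the posterior contraction rates of Li and Ghosal (2018) for multiclass functional models with finite random series priors. The ordered probit, unordered probit and logistic models are treated together. The proof rests on an elementary count and on Markov's inequality, and it uses no tests, covering numbers or truncation of the coefficients. The rates for the class probabilities and the cut-points are unchanged, and the tail condition on the coefficient prior is no longer needed. One further assertion of that paper, on the linear predictor in the ordered model, is false as stated. We give a counterexample and prove a corrected version.

## 1. Introduction

In functional data classification, a label is predicted from an observed curve. James (2002) and Müller and Stadtmüller (2005) studied generalized linear models for such predictors. Shen and Ghosal (2015) developed a theory of posterior contraction for finite random series priors, and Li and Ghosal (2018) applied it to three multinomial models. Both papers rely on the general theory in which tests against Hellinger balls are combined over a cover of a sieve (Ghosal, Ghosh and van der Vaart, 2000; Ghosal and van der Vaart, 2007). Walker, Lijoi and Prünster (2007) replaced the tests by an argument with predictive densities. Zhang (2006) used an information inequality, and Jiang (2014) condensed the testing argument into explicit formulas. For the ordinary posterior, these routes still need a cover of the model by small sets. Bhattacharya, Pati and Yang (2019) needed no cover, but their results concern a fractional posterior.

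The work closest to ours proceeds through the maximized likelihood. Walker and Hjort (2001) proved consistency by bounding a likelihood ratio $L$ by $(\sup L)^{1/2}L^{1/2}$. A recent preprint on Gaussian mixtures (arXiv:2612.37389) also derives consistency from control of the likelihood ratio on a sieve. The expectation of $\sup L$ is the sum introduced by Shtarkov (1987), which Grünwald and Mehta (2017) used to bound excess risk. For binary regression with unbounded coefficients, see Qian, Rakhlin and Zhivotovskiy (2024), Drmota, Jacquet and Szpankowski (2026) and their references. Chardon, Pathak and Zhivotovskiy (2026) bounded the Shtarkov sum of binary logistic regression through hyperplane arrangements, and our Lemma 3 is a multiclass version of their bound. Sablica, Hornik and Rusch (2026) described categorical models by latent linear inequalities, in order to study the existence of maximum likelihood estimators.

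Here we reprove the main results of Li and Ghosal (2018), their Theorems 2–4. These state that the posterior of the class probabilities contracts at the rate
$$
\epsilon_n=n^{-\alpha/(2\alpha+1)}(\log n)^{\alpha/(2\alpha+1)+(1-t_2)/2},\tag{1.1}
$$
where $\alpha$ is the approximation order of the basis and $t_2$ describes the prior tail of the number of basis functions. We combine the Walker–Hjort inequality, the hyperplane count, and the inverse moment bound for the marginal likelihood found in Jiang (2014). Our contribution is to show that these known devices yield the full rate for all three models at once. The count holds on the whole coefficient space, so nothing has to be covered or tested. Every step is proved below, and no general contraction theorem is invoked.

Theorem 2 of Li and Ghosal (2018) also asserts the rate (1.1) for the cut-points of the ordered model and for the mean absolute error of its linear predictor. We prove the first assertion as stated. The second is false under the stated hypotheses. We prove it under an additional condition, and we prove a truncated version with no additional condition.

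Section 2 puts the three models in a common form, and Section 3 lists the conditions on the prior. Section 4 bounds the marginal and the maximized likelihood. Section 5 derives the contraction rates and gives the counterexample.

## 2. Model

The observations $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)$. The covariate $X$ is a random function on $[0,1]$, and $Y\in\{1,\dots,K\}$ with $K\ge2$ fixed. Write $\langle\beta,x\rangle=\int\beta(t)x(t)\,dt$. All noise variables below are independent of $X$.

### 2.1 Ordered Multinomial Probit Model

The parameter consists of a function $\beta$ and cut-points $0=\gamma_1<\dots<\gamma_{K-1}$. With $\zeta$ standard normal,
$$
Y=1+\#\{k\le K-1:\ \langle\beta,X\rangle+\zeta>\gamma_k\}.\tag{2.1}
$$

### 2.2 Unordered Multinomial Probit Model

The parameter consists of functions $\beta_1,\dots,\beta_K$, normalized by $\beta_K=0$. With $\zeta_1,\dots,\zeta_K$ independent standard normal,
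$$
Y=\text{the smallest }k\text{ that maximizes }\langle\beta_k,X\rangle+\zeta_k.\tag{2.2}
$$

### 2.3 Multinomial Logistic Model

Here $\mathrm P(Y=k\mid X)$ is proportional to $\lambda_k=e^{\langle\beta_k,X\rangle}$. This is (2.2) with $\zeta_k=-\log V_k$, for independent standard exponential variables $V_k$ (McFadden, 1974). Indeed, (2.2) then selects the smallest of the exponential variables $V_k/\lambda_k$, which is the $k$th with probability $\lambda_k/\sum_l\lambda_l$.

### 2.4 Common Form

Let $\omega$ be the parameter of any of these models. Let $\|\omega\|$ be the largest of the supremum norms of its functions and the absolute values of its cut-points, if there are any. Each model can be written as
$$
Y=g\big(\mathbf 1\{a_1(\omega,X)>\xi_1\},\dots,\mathbf 1\{a_m(\omega,X)>\xi_m\}\big),\qquad m\le K^2,\tag{2.3}
$$
where $g$ is a fixed map, each $a_l$ is linear in $\omega$, and the law of $\xi=(\xi_1,\dots,\xi_m)$ does not involve $\omega$. In (2.1), we compare $\langle\beta,X\rangle-\gamma_k$ with $-\zeta$. In (2.2), we compare $\langle\beta_k-\beta_l,X\rangle$ with $\zeta_l-\zeta_k$ for all $k\ne l$. Each coordinate of $\xi$ is $\mathrm N(0,1)$, $\mathrm N(0,2)$ or standard logistic, so its density is at most 1.

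Let $\pi_k(x)=\mathrm P(Y=k\mid X=x)$ under $\omega$. A subscript 0 marks true values. We assume throughout that $\|X\|_1\le R$ almost surely, and that the true coefficient functions are bounded, which also follows from (3.1) below. The constants in $\lesssim$ and $\asymp$ may depend on $K$, $R$, $\omega_0$ and the constants of Section 3.

**Lemma 1.** *There is $b>0$ such that, for $\|x\|_1\le R$, all $k$ and all parameters $\omega,\omega'$,*
$$
\pi_{0k}(x)\ge b,\qquad |\pi_k(x)-\pi'_k(x)|\lesssim\|\omega-\omega'\|.
$$

*Proof.* Put $u=R\|\omega_0\|$. In (2.1), $\pi_{0k}(x)$ is a positive continuous function of $\langle\beta_0,x\rangle\in[-u,u]$. In (2.2), $\pi_{0k}(x)\ge\mathrm P(\zeta_k>\max_{l\neq k}\zeta_l+2u)>0$.

For the second bound, use the same $\xi$ in (2.3) for both parameters. The two labels can differ only if some $\xi_l$ lies between $a_l(\omega,x)$ and $a_l(\omega',x)$. This has probability at most $\sum_l|a_l(\omega-\omega',x)|\le K^2(2R+1)\|\omega-\omega'\|$. $\square$

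## 3. Finite Random Series Prior

Under the prior $\Pi$, a positive integer $J$ is drawn first. Each unknown coefficient function is then a linear combination of $\psi=(\psi_1,\dots,\psi_J)^\top$, where the basis may depend on $J$. All the coefficients are stacked in a vector $\theta$. In the ordered model, the cut-point vector $\gamma$ is drawn independently of $(J,\theta)$. Let $\Omega_j$ be the set of parameters with $J=j$. On $\Omega_j$, the parameter $\omega$ is linear in $(\theta,\gamma)$, which has at most $Kj$ free coordinates.

The basis conditions involve constants $\alpha>0$, $K_0\ge0$ and $H>0$. For every $J$ and every true coefficient function $\beta_0$, we require a vector $v_0\in[-H,H]^J$ such that
$$
\|\beta_0-v_0^\top\psi\|_\infty\lesssim J^{-\alpha},\qquad\text{and}\qquad\|v^\top\psi\|_\infty\lesssim J^{K_0}\|v\|_2\quad\text{for all }v\in\mathbb R^J.\tag{3.1}
$$
Let $\theta_{0,J}$ be the stack of these vectors $v_0$. The prior conditions involve positive constants $a,c_1,\dots,c_4$ and exponents $0\le t_2\le t_1\le1$.

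- **(A1)** For large $j$, $\exp(-c_1j\log^{t_1}j)\le\Pi(J=j)\le\exp(-c_2j\log^{t_2}j)$.
- **(A2)** For large $j$ and $0<\epsilon\le j^{-a}$, $\Pi(\|\theta-\theta^*\|_2\le\epsilon\mid J=j)\ge\epsilon^{c_3j}$ whenever $\|\theta^*\|_\infty\le H$.
- **(A3)** In the ordered model, $\Pi(\|\gamma-\gamma_0\|_2\le\epsilon)\ge\epsilon^{c_4K}$ for small $\epsilon>0$.

These are the conditions of Li and Ghosal (2018), except that their (A2) also contains the following tail bound. We need it only in Theorem 2(iii).

- **(A4)** For some $c_5,t_3>0$, $\Pi(\|\theta\|_\infty>u\mid J=j)\lesssim j\exp(-c_5u^{t_3})$.

**Remark 1.** Li and Ghosal (2018) state (A2) for sufficiently small $\epsilon$ and apply it at a radius that is a negative power of $j$. The range $\epsilon\le j^{-a}$, with $a$ arbitrary, makes this explicit. Independent blocks that each satisfy (A2) also satisfy it when stacked. Independent coefficients with a common positive continuous density satisfy (A2) with $a=1$. To see this, note that a ball of radius $\epsilon$ in $\mathbb R^p$, $p\le Kj$, contains a cube of side $2\epsilon/\sqrt p$. For some $c>0$, the mass of that cube is at least $(c\epsilon/\sqrt p)^p$, which is at least $\epsilon^{2Kj}$ when $\epsilon\le1/j$ and $j$ is large.

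## 4. Marginal Likelihood and Maximized Likelihood

Let $\mathrm E$ denote expectation over the data under $\omega_0$, and let $\mathrm E_X$ denote expectation over a new covariate. Put
$$
L(\omega)=\prod_{i=1}^n\frac{\pi_{Y_i}(X_i)}{\pi_{0Y_i}(X_i)},\qquad D=\int L\,d\Pi .
$$
The posterior is $\Pi_n(F)=D^{-1}\int_FL\,d\Pi$. Also put $\bar\epsilon_n=(n^{-1}\log n)^{\alpha/(2\alpha+1)}$ and $s_n=n\bar\epsilon_n^2$, so that $n\epsilon_n^2=s_n(\log n)^{1-t_2}\ge s_n$. From now on $n$ is sufficiently large.

### 4.1 Marginal Likelihood

**Lemma 2.** *Under (3.1) and (A1)–(A3), $\mathrm E D^{-1}\le e^{C_1s_n}$ for some constant $C_1>0$.*

*Proof.* Let $\bar J=\lceil(n/\log n)^{1/(2\alpha+1)}\rceil$. Then $\bar J\le n$, $\bar J^{-\alpha}\le\bar\epsilon_n$ and $\bar J\log n\asymp s_n$. With $q=a+K_0+1$, define
$$
B=\{J=\bar J,\ \|\theta-\theta_{0,\bar J}\|_2\le n^{-q},\ \|\gamma-\gamma_0\|_2\le n^{-q}\},
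$$
omitting the last restriction if there are no cut-points. By (A1)–(A3), $-\log\Pi(B)\lesssim\bar J\log n\lesssim s_n$.

On $B$, (3.1) gives $\|\omega-\omega_0\|\lesssim\bar J^{-\alpha}+\bar J^{K_0}n^{-q}\lesssim\bar\epsilon_n$. Lemma 1 then gives $|\pi_k-\pi_{0k}|\lesssim\bar\epsilon_n$ and $\pi_k\ge b/2$. Hence, for a constant $C$ and all $\omega\in B$,
$$
\mathrm EL^{-1}=\Big(\mathrm E_X\sum_k\frac{\pi_{0k}^2}{\pi_k}\Big)^n=\Big(1+\mathrm E_X\sum_k\frac{(\pi_k-\pi_{0k})^2}{\pi_k}\Big)^n\le e^{Cs_n}.
$$
By the Cauchy–Schwarz inequality, $\Pi(B)^2\le D\int_BL^{-1}d\Pi$. Therefore $\mathrm ED^{-1}\le e^{Cs_n}/\Pi(B)$. $\square$

### 4.2 Maximized Likelihood

**Lemma 3.** *For every $j$, $\ \mathrm E\sup_{\omega\in\Omega_j}L(\omega)\le(nK^2+1)^{Kj}$.*

*Proof.* We first prove the classical fact that $N$ affine functions $f_1,\dots,f_N$ on $\mathbb R^p$ produce at most $(N+1)^p$ patterns $(\mathbf 1\{f_i>0\})_{i\le N}$. This is clear if $N=0$ or $p=0$. Otherwise, by induction on $N$, the first $N-1$ functions produce at most $N^p$ patterns, each on a convex set. If $f_N$ splits such a set, then the set meets the hyperplane $\{f_N=0\}$, on which at most $N^{p-1}$ patterns occur. The total is at most $N^p+N^{p-1}\le(N+1)^p$.

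The supremum in the lemma is measurable because $L$ is continuous in $(\theta,\gamma)$. Condition on $X_1,\dots,X_n$, and let $P_\omega$ be the law of the label vector. The conditional expectation of the supremum is
$$
\sum_{y\in\{1,\dots,K\}^n}P_{\omega_0}(y)\sup_{\omega\in\Omega_j}\frac{P_\omega(y)}{P_{\omega_0}(y)}=\sum_y\sup_{\omega\in\Omega_j}P_\omega(y).
$$
Let $\Xi$ consist of $n$ independent copies of $\xi$, and let $\mathbf Y(\omega,\Xi)$ be the label vector produced by (2.3). For fixed $\Xi$, this vector is determined by the pattern of at most $nK^2$ affine functions of $(\theta,\gamma)$. It therefore takes at most $(nK^2+1)^{Kj}$ values as $\omega$ ranges over $\Omega_j$. For any choice of points $\omega_y\in\Omega_j$, it follows that
$$
\sum_yP_{\omega_y}(y)=\mathrm E_\Xi\,\#\{y:\mathbf Y(\omega_y,\Xi)=y\}\le(nK^2+1)^{Kj}.
$$
Take the supremum over these choices. $\square$

## 5. Posterior Contraction Rate

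The distance between class probabilities is
$$
d(\pi,\pi_0)=\Big\{\sum_{k=1}^K\mathrm E_X|\pi_k(X)-\pi_{0k}(X)|^2\Big\}^{1/2}.
$$
We say that the posterior contracts at rate $\epsilon_n$ relative to a loss $\ell$ if $\Pi_n(\ell\ge M_n\epsilon_n)\to0$ in probability whenever $M_n\to\infty$.

**Theorem 1.** *Consider any of the three models, with $\|X\|_1$ bounded. Under (3.1) and (A1)–(A3), there is a constant $M$ such that, for all large $n$,*
$$
\mathrm E\,\Pi_n\big(d(\pi,\pi_0)\ge M\epsilon_n\big)\le6e^{-s_n}.
$$
*In particular, the posterior contracts at the rate (1.1) relative to $d$, and the convergence holds almost surely.*

*Proof.* Let $J_n=\lceil C_2s_n/\log^{t_2}n\rceil$, where $C_2=(2\alpha+2)(C_1+4)/c_2$. Define
$$
Q=\int_{J>J_n}L\,d\Pi,\qquad S=\max_{j\le J_n}\sup_{\Omega_j}L,\qquad T=\int_{d\ge M\epsilon_n}\sqrt L\,d\Pi .
$$
Since $L\le\sqrt S\sqrt L$ on $\{J\le J_n\}$,
$$
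\Pi_n(d\ge M\epsilon_n)\le D^{-1}\big(Q+\sqrt S\,T\big).\tag{5.1}
$$
Lemma 2 bounds the expectation of $D^{-1}$. We now bound those of $Q$, $S$ and $T$.

For large $n$ we have $\log J_n\ge(\log n)/(2\alpha+2)$, so $c_2J_n\log^{t_2}J_n\ge(C_1+4)s_n$. Since $\mathrm EL=1$, condition (A1) and a geometric series give
$$
\mathrm EQ=\Pi(J>J_n)\le\sum_{j>J_n}e^{-c_2j\log^{t_2}J_n}\le e^{-(C_1+3)s_n}.\tag{5.2}
$$
Since $J_n\log n\asymp n\epsilon_n^2$, Lemma 3 gives a constant $C_3>0$ with
$$
\mathrm ES\le J_n(nK^2+1)^{KJ_n}\le e^{C_3n\epsilon_n^2}.\tag{5.3}
$$
Since $|u-v|\le2|\sqrt u-\sqrt v|$ on $[0,1]$, we have
$$
\mathrm E\sqrt L=\Big(1-\tfrac12\mathrm E_X\sum_k(\sqrt{\pi_k}-\sqrt{\pi_{0k}})^2\Big)^n\le e^{-nd^2/8},\qquad\text{so}\qquad\mathrm ET\le e^{-M^2n\epsilon_n^2/8}.\tag{5.4}
$$

Take $M^2=8(C_1+C_3+4)$. By Markov's inequality, outside an event of probability at most $4e^{-s_n}$, each of $D^{-1}$, $Q$, $S$ and $T$ is at most $e^{s_n}$ times the bound on its expectation. As $n\epsilon_n^2\ge s_n$, we then have
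$$
D^{-1}\le e^{(C_1+1)s_n},\qquad Q\le e^{-(C_1+2)s_n},\qquad\sqrt S\,T\le e^{-(C_1+2)s_n}.
$$
Thus (5.1) is at most $2e^{-s_n}$ outside that event, which proves the inequality. Almost sure convergence follows from $\sum_ne^{-s_n}<\infty$. $\square$

**Remark 2.** Condition (A4) was not used. By Remark 1, Theorem 1 therefore also covers heavy-tailed priors, such as independent Cauchy coefficients.

### 5.1 Parameters of the Ordered Multinomial Probit Model

Let $U=\langle\beta-\beta_0,X\rangle$ be the error in the linear predictor. Li and Ghosal (2018) measure it by $\rho$, and we also consider a truncated loss $\tilde\rho$:
$$
\rho=\mathrm E_X|U|,\qquad\tilde\rho=\{\mathrm E_X\min(U^2,1)\}^{1/2}.
$$

**Theorem 2.** *Consider the ordered model under the assumptions of Theorem 1.*

*(i) The posterior contracts at rate $\epsilon_n$ relative to $\max_k|\gamma_k-\gamma_{0k}|$ and relative to $\tilde\rho$.*

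*(ii) It contracts at rate $\epsilon_n$ relative to $\rho$ if $\Pi_n(\|\beta\|_\infty>1/\epsilon_n)\to0$ in probability.*

*(iii) The condition in (ii) holds if (A4) holds, $\|v^\top\psi\|_\infty\lesssim J^\kappa\|v\|_\infty$ for some $\kappa\ge0$, and $\alpha>\kappa+1/t_3$.*

*Proof.* (i) Let $\Phi$ be the standard normal distribution function. By monotonicity,
$$
|\Phi(v+u)-\Phi(v)|\ge\Phi'(A+1)\min(|u|,1)\qquad\text{for }|v|\le A,\ u\in\mathbb R .
$$
Apply this with the bounded variable $v=\gamma_{0k}-\langle\beta_0,X\rangle$ and with $u=\gamma_k-\gamma_{0k}-U$. The left side becomes $|\sum_{l\le k}(\pi_l(X)-\pi_{0l}(X))|$. Hence
$$
\big\{\mathrm E_X\min(|\gamma_k-\gamma_{0k}-U|^2,1)\big\}^{1/2}\lesssim d(\pi,\pi_0),\qquad1\le k\le K-1.
$$
For $k=1$ this says that $\tilde\rho\lesssim d$. Since $\min(|\cdot|,1)$ is subadditive, it follows that $\min(|\gamma_k-\gamma_{0k}|,1)\lesssim d$ for every $k$. Now apply Theorem 1.

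(ii) Separating the cases $|U|\le1$ and $|U|>1$ gives
$$
\rho\le\tilde\rho+R\|\beta-\beta_0\|_\infty\,\tilde\rho^{\,2}.
$$
Thus $\rho\lesssim\epsilon_n$ whenever $d<M\epsilon_n$ and $\|\beta\|_\infty\le1/\epsilon_n$.

(iii) Let $F=\{J>J_n\}\cup\{\|\theta\|_\infty>(C_4s_n)^{1/t_3}\}$. For a large constant $C_4$, (5.2) and (A4) give $\Pi(F)\le2e^{-(C_1+3)s_n}$. By the Cauchy–Schwarz inequality and Lemma 2,
$$
\mathrm E\,\Pi_n(F)\le\mathrm E\sqrt{\Pi_n(F)}\le\{\Pi(F)\,\mathrm ED^{-1}\}^{1/2}\to0.
$$
Outside $F$, we have $\|\beta\|_\infty\lesssim J_n^\kappa s_n^{1/t_3}=n^{(\kappa+1/t_3)/(2\alpha+1)+o(1)}=o(1/\epsilon_n)$. $\square$

**Remark 3.** By (3.1), one can always take $\kappa=K_0+1/2$. B-splines are nonnegative and sum to one, so they allow $\kappa=0$. With normal coefficients of bounded means and variances we have $t_3=2$, and the restriction in (iii) becomes $\alpha>1/2$. We do not claim that this restriction is sharp. For a prior supported on a uniformly bounded set of functions, (ii) applies for every $\alpha>0$.

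### 5.2 Counterexample for the Linear Predictor

Theorem 2 of Li and Ghosal (2018) asserts contraction relative to $\rho$ with no additional condition. Their inequality (5.22) needs $\Phi'$ to be bounded below over the range of $\langle\beta,X\rangle$, but that range need not be bounded under the prior. The next result shows that the assertion itself fails.

**Theorem 3.** *For every $K\ge2$, there is an ordered model with $\|X\|_1\le1$ that satisfies (3.1) and (A1)–(A4), and in which $\Pi_n(\rho\le\delta_n)\to0$ in probability for every positive sequence $\delta_n\to0$.*

*Proof.* Let $\phi_1,\phi_2,\dots$ be the trigonometric orthonormal basis of $L_2[0,1]$, so that $\|\phi_j\|_\infty\le\sqrt2$ and $\|\phi_j\|_1\le1$. Put
$$
\psi_j=j^{11}\phi_j,\qquad\beta_0=\sum_{j\ge1}j^{-2}\phi_j=\sum_{j\ge1}j^{-13}\psi_j.
$$
Then (3.1) holds with $\alpha=1$ and $K_0=12$. Let $\Pi(J=j)=2^{-j}$, and let the coefficients be independent standard normal. Give the free cut-points any prior with a continuous density that is positive at the true value. Then (A1)–(A4) hold with $t_1=t_2=0$ and $t_3=2$, and $\epsilon_n=n^{-1/3}(\log n)^{5/6}$.

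Let $X=\phi_I$, where $\mathrm P(I=j)$ equals $cj^{-2}$ for odd $j$ and $cj^{-11}$ for even $j$, and $c$ is the normalizing constant. On $\{I=j\}$, we have $U=j^{11}\theta_j-j^{-2}$ if $j\le J$, and $U=-j^{-2}$ otherwise. Choose even integers $j_n\asymp n^{1/10}$.

If $J<j_n$, then the event $\{I=j_n+1\}$ alone gives $\tilde\rho\ge\sqrt c\,(j_n+1)^{-3}\asymp n^{-3/10}$. This is of larger order than $\epsilon_n$. By Theorem 2(i), $\Pi_n(J<j_n)\to0$ in probability.

If $J\ge j_n$, then the event $\{I=j_n\}$ alone gives $\rho\ge c\,|\theta_{j_n}-j_n^{-13}|$. With probability at least $1-cnj_n^{-11}\to1$, none of $X_1,\dots,X_n$ equals $\phi_{j_n}$. In that case the likelihood does not involve $\theta_{j_n}$, so its posterior law given $J\ge j_n$ is still $\mathrm N(0,1)$. Consequently, with probability tending to one,
$$
\Pi_n(\rho\le\delta_n)\le\Pi_n(J<j_n)+\delta_n/c,
$$
and the right side tends to zero in probability. $\square$

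## References

Bhattacharya, A., Pati, D. and Yang, Y. (2019). Bayesian fractional posteriors. *Ann. Statist.* **47** 39–66.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Drmota, M., Jacquet, P. and Szpankowski, W. (2026). Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35** 192–223.

Grünwald, P. D. and Mehta, N. A. (2017). A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity. arXiv:1710.07732.

James, G. M. (2002). Generalized linear models with functional predictors. *J. R. Stat. Soc. Ser. B* **64** 411–432.

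Jiang, W. (2014). Some simple formulas for posterior convergence rates. *International Scholarly Research Notices*, Article 469340.

Li, X. and Ghosal, S. (2018). Bayesian classification of multiclass functional data. arXiv:1808.00662. Theorem and equation numbers refer to this version.

McFadden, D. (1974). Conditional logit analysis of qualitative choice behavior. In *Frontiers in Econometrics* (P. Zarembka, ed.) 105–142. Academic Press.

Müller, H.-G. and Stadtmüller, U. (2005). Generalized functional linear models. *Ann. Statist.* **33** 774–805.

*Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support* (2026). Preprint, arXiv:2612.37389.

Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2024). Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Sablica, L., Hornik, K. and Rusch, T. (2026). The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100.

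Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scand. J. Stat.* **42** 1194–1213.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Walker, S. G. and Hjort, N. L. (2001). On Bayesian consistency. *J. R. Stat. Soc. Ser. B* **63** 811–821.

Walker, S. G., Lijoi, A. and Prünster, I. (2007). On rates of convergence for posterior distributions in infinite-dimensional models. *Ann. Statist.* **35** 738–746.

Zhang, T. (2006). From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
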